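# On the single-peak property of SIR epidemic models with delayed feedback, latency, and network effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alutto, Como, and Fagnani proved that the infection curve of a SIR model has a single peak if the contact rate is a smooth function of the current state that is nondecreasing in the susceptible fraction. We determine how far this property persists when contacts are also reduced in response to past prevalence, through an arbitrary memory kernel, and the disease may have an exponential latent period. We assume that prevalence has not yet started to decline at the initial time. First, we give a sufficient condition that contains their theorem as the case without lags. Then, for feedbacks with prescribed bounds on their elasticities, we obtain an exact alternative: either all of them produce a single peak, or the number of peaks is unbounded over the class. The criterion is explicit when the bounds sum to at least one, and for a fixed delay without latency. Finally, we treat smooth threshold policies and rank-one networks.

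## I. Introduction

A basic question about an outbreak is whether it will return after its first peak. In the susceptible-infected-recovered (SIR) model of Kermack and McKendrick [1] it never does. If the reproduction number is at most one, the infection decreases from the start. Otherwise it grows, peaks once, and fades out.

This dichotomy survives many forms of feedback. Capasso and Serio [2] considered contact rates that decrease with the infected fraction $y$. Alutto, Como, and Fagnani [3, Theorem 1] proved the dichotomy for every $\mathcal C^1$ contact rate $f(x,y)$ that is nondecreasing in the susceptible fraction $x$. The most general scalar version we know of, [4, Proposition 3.1], only asks that $\partial(xf)/\partial x>0$. On networks with a rank-one interaction matrix, a weighted aggregate of the infected is unimodal, both without feedback [5] and for a class of local feedbacks [6].

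In these results, contacts react instantly and newly infected individuals are instantly infectious. It is then enough to examine the dynamics at the stationary points of the infection curve. Such a local argument is no longer available in the presence of:

- reporting delays and memory of past prevalence;
- a latent period between infection and infectiousness;
- subpopulations that react with different strengths and lags.

Lags are known to generate oscillations. This has been shown by bifurcation analysis of endemic models [7], by simulation [8], and in outbreak models that neglect the depletion of susceptibles [9]. We are not aware of a sharp condition excluding a second wave along the whole nonlinear outbreak, and delays are named as a direction for further work in [4].

We make four contributions, all for initial conditions in which prevalence has not yet declined. In Section II we extend the theorems of [3] and [4] to memory and latency, under sign conditions and one inequality on the derivatives of $f$. The inequality holds automatically when there are no lags.

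Section III contains our main result. Consider the contact rates that are nondecreasing in $x$ and nonincreasing in current and remembered prevalence, with elasticities at most $\sigma$ and $\kappa$. For every memory kernel $\mu$ and mean latency $\ell$, we characterize when all of them give a single peak, and we show that otherwise the class produces arbitrarily many peaks. If $\sigma+\kappa\ge1$ and $\gamma$ is the recovery rate, the condition is that
$$\gamma\Big(\sigma+\kappa\int e^{\lambda s}\mu(ds)\Big)\le\lambda(1+\ell\gamma-\ell\lambda)\quad\text{for some }\lambda>0.$$

In Section IV we find the critical delay for a family of smooth two-level policies without latency. In Section V we extend the explicit criterion to rank-one networks. There, two subpopulations that are single-peaked in isolation can have many peaks when coupled.

Several of our tools are borrowed. The exponential comparison in Section II is in the spirit of the exponential ordering of Smith and Thieme [10]. The derivation of a characteristic inequality in Lemma 2 follows a standard argument of oscillation theory [11], where the constant $1/e$ is classical. The proof of Theorem 2 uses the idea of the sliding method [12].

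## II. A SIR model with memory and latency

Fix $\gamma>0$, $\ell\ge0$, and a probability measure $\mu$ on $[0,\infty)$. Put $\alpha=1+\ell\gamma$. We study the system
$$
\begin{cases}
\dot x=-xy\,f(x,y,m)\\
\dot p=xy\,f(x,y,m)-\gamma y\\
\ell\dot y=p-\alpha y\\
\dot z=\gamma y,
\end{cases}\tag{1}
$$
where $f:[0,1]^3\to\mathbb R_+$ is of class $\mathcal C^1$ and
$$m(t)=(\mu*y)(t)=\int y(t-s)\,\mu(ds)\tag{2}$$
is the remembered prevalence, or information index [7]. We write $M(\lambda)=\int e^{\lambda s}\mu(ds)$.

Here $x$, $p$, and $z$ are the susceptible, infected, and recovered fractions, and $y$ is the infectious part of $p$. If $\ell>0$, then (1) is the SEIR model with exposed fraction $p-y$ and mean latent period $\ell$. If $\ell=0$, all terms multiplied by $\ell$ are absent and $p=y$. If moreover $f$ does not depend on $m$, we obtain the model of [3].

An initial condition is *admissible* if:

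- $x(0),z(0)\ge0$, $y(0)>0$, and $x(0)+p(0)+z(0)=1$;
- $y$ is nonnegative, Lipschitz, and nondecreasing on $(-\infty,0]$;
- $p(0)\ge\alpha y(0)$, with equality if $\ell=0$.

The last two requirements say that no earlier peak is built into the data. They are no restriction in the model of [3]. Only admissible initial conditions are considered below.

By Picard iteration and the usual positivity argument, (1) has a unique global solution, with $x,z\ge0$, $p\ge y>0$, and $x+p+z=1$. The function $y$ is Lipschitz on $\mathbb R$, so $m$ is Lipschitz and $\dot m=\mu*\dot y$ almost everywhere. Relations involving derivatives of Lipschitz functions are understood almost everywhere. Since $y$ is integrable on $[0,\infty)$, it tends to $0$. The function $p=1-x-z$ converges, and its limit is $0$ by the third equation.

Define the reproduction number $R=xf(x,y,m)/\gamma$, and write $R(t)$ for its value along a solution. With subscripts denoting partial derivatives, we have
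$$\ell\ddot y+\alpha\dot y=\dot p=\gamma y(R-1),\tag{3}$$
$$\dot R=R_x\dot x+R_y\dot y+R_m\dot m.\tag{4}$$
Our hypotheses concern only the set $\mathcal D=\{(x,y,m)\in[0,1]^3: x+y\le1,\ R\le1\}$.

**Assumption A.** On $\mathcal D$ we have $R_m\le0$ and $R_x\ge0$, with $R_x>0$ where $R=1$. If $\ell>0$, we also have $R_y\le0$ on $\mathcal D$.

We first describe the solution up to a possible resurgence. Let
$$t^*=\inf\{t\ge0:R(t)\le1\},\qquad T=\inf\{t>t^*:R(t)\ge1\}.$$

**Lemma 1.** *Under Assumption A, $t^*$ is finite, $t^*<T\le\infty$, and $\ell\dot y(t^*)\ge0$. There is a finite $t^{**}\in[t^*,T]$ such that $y$ is strictly increasing on $[0,t^{**}]$ and strictly decreasing on $[t^{**},T)$.*

*Proof.* The time $t^*$ is finite because $p\to0$. If $\ell=0$, then $\dot y$ has the sign of $R-1$. If $\ell>0$, then (3) gives
$$\frac{d}{dt}\big(\ell e^{\alpha t/\ell}\dot y\big)=\gamma e^{\alpha t/\ell}y(R-1).$$
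In this case $\dot y(0)\ge0$, so $\dot y>0$ on $(0,t^*]$, and $e^{\alpha t/\ell}\dot y$ is strictly decreasing on $[t^*,T)$. Together with $y\to0$, this proves everything except $T>t^*$.

That inequality is clear if $R(t^*)<1$. If $R(t^*)=1$, then $\dot y(t^*)\ge0$, with equality when $\ell=0$. As $t\downarrow t^*$ we therefore have $\dot y\ge-o(1)$ on $(-\infty,t]$, so the bounded function $\dot m$ satisfies $\dot m(t)\ge-o(1)$. By Assumption A, the first term of (4) tends to $-\gamma yR_x<0$, and the other two are at most $o(1)$. Hence $R<1$ immediately after $t^*$. ∎

The next result rules out a resurgence.

**Proposition 1.** *Let Assumption A hold. Suppose that, for some $\lambda>0$ with $M(\lambda)<\infty$,*
$$\gamma\big(1-R-yR_y-M(\lambda)\,mR_m\big)\le\lambda(\alpha-\ell\lambda)\quad\text{on }\mathcal D.\tag{5}$$
*Then $R(t)<1$ for all $t>t^*$. If $\ell=0$ and $\mu=\delta_\tau$ is a fixed delay, the term $1-R$ may be omitted from (5).*

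*Proof.* Put $q=\alpha-\ell\lambda$. Evaluating (5) at $x=0$ shows that $q>0$. Suppose that $T<\infty$. The function $w=-\dot p=\gamma y(1-R)$ is positive on $(t^*,T)$ and vanishes at $T$. Let $K>0$ be the maximum of $e^{\lambda t}w(t)$ on $[t^*,T]$, attained at $t_0$, and put $\bar w(t)=Ke^{-\lambda t}$.

We first claim that
$$-\dot y\le\bar w/q\quad\text{on }(-\infty,T].\tag{6}$$
This is clear before $t^*$, and it is clear when $\ell=0$. If $\ell>0$, the function $\zeta=\dot y+\bar w/q$ satisfies $\zeta(t^*)>0$ and $\ell\dot\zeta+\alpha\zeta=\bar w-w\ge0$ on $[t^*,T]$. Thus it stays positive.

Next, we claim that
$$-y\dot m\le M(\lambda)\,m\,\bar w/q\quad\text{on }[t^*,T].\tag{7}$$
For $t<t^{**}$ we have $\dot m\ge0$. For $t>t^{**}$, let $J=[0,t-t^{**}]$. Then $\dot y(t-s)\ge0$ for $s\notin J$, so (6) gives
$$-\dot m(t)\le\frac{\bar w(t)}q\int_Je^{\lambda s}\mu(ds)\le\frac{\bar w(t)}q\,M(\lambda)\,\mu(J).$$
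The last step holds because $e^{\lambda s}$ is smaller on $J$ than on its complement. Moreover, $y(t-s)\ge y(t)$ for $s\in J$, so $y(t)\mu(J)\le m(t)$. This proves (7).

Put $a_1=\gamma(1-R-yR_y)$ and $a_2=-\gamma M(\lambda)mR_m\ge0$, so that (5) reads $a_1+a_2\le\lambda q$. From (4), (7), and $R_x\dot x\le0$ we obtain
$$\dot w\ge a_1\dot y-a_2\bar w/q.\tag{8}$$
If $\ell>0$, then $a_1\ge0$, and (6) yields $\dot w\ge-\lambda\bar w$. If $\ell=0$, then $q=1$ and $\dot y=-w$, so $\dot w\ge-\lambda\bar w+a_1(\bar w-w)$.

In both cases $\Delta=\bar w-w\ge0$ satisfies $\dot\Delta\le|a_1|\Delta$ and $\Delta(t_0)=0$. Gronwall's inequality gives $\Delta(T)=0$, which contradicts $w(T)=0$.

Finally, let $\ell=0$ and $\mu=\delta_\tau$. Take instead $w=\gamma(1-R)=-\dot y/y$, and define $\bar w$ from it as above. Then $-\dot y\le y\bar w$ on $(-\infty,T]$, and so $-\dot m\le e^{\lambda\tau}m\bar w$. By (4), $\dot w\ge-a_1w-a_2\bar w$, where now $a_1=-\gamma yR_y$. We conclude in the same way. ∎

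**Theorem 1.** *Under the hypotheses of Proposition 1, every solution with an admissible initial condition has the following properties.*

1. *If $R(0)\le1$, then $R(t)<1$ for all $t>0$, and $p$ decreases strictly to $0$.*
2. *If $R(0)>1$, then $R(t)=1$ only at $t=t^*$. The function $p$ increases strictly on $[0,t^*]$ and then decreases strictly to $0$.*

*In both cases there is $t^{**}\ge t^*$ such that $y$ increases strictly on $[0,t^{**}]$ and then decreases strictly to $0$.*

*Proof.* Proposition 1 gives $T=\infty$. The statements now follow from (3) and Lemma 1. ∎

We call these conclusions the *threshold behavior*. Under Assumption A, it is equivalent to $T=\infty$.

**Remark 1.** If $\ell=0$ and $\mu=\delta_0$, then (5) holds for large $\lambda$ by compactness. Theorem 1 thus contains [3, Theorem 1] and [4, Proposition 3.1], with no restriction on the dependence on $y$. By continuity, a given $f$ satisfying Assumption A keeps the threshold behavior whenever $\ell$ is small enough and $\mu$ is supported close enough to $0$.

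## III. SIR model with bounded elasticity terms

We now determine exactly how much lag can be tolerated. For $\sigma\ge0$ and $\kappa>0$, let $\mathcal F(\sigma,\kappa)$ be the class of positive $\mathcal C^1$ functions on $[0,1]^3$ such that
$$f_x\ge0,\qquad0\le-yf_y\le\sigma f,\qquad0\le-mf_m\le\kappa f.\tag{9}$$
All of them satisfy Assumption A. For example, the saturating response $\beta/(1+m/k)$, a lagged version of the one in [2], belongs to $\mathcal F(0,1)$ for all $\beta,k>0$.

The behavior of the whole class is decided by one scalar equation,
$$\ell\ddot Y+\alpha\dot Y=\gamma Y(H-1),\qquad H=Y^{-\sigma}(\mu*Y)^{-\kappa}.\tag{10}$$
This is (3) with a power-law feedback and no depletion of susceptibles. For $L>1$, the *step response* $Y_L$ is its solution for $t>0$ with $Y_L\equiv L$ on $(-\infty,0]$ and $\ell\dot Y_L(0)=0$. We say that $Y_L$ *undershoots* if it takes a value below the equilibrium $1$. If it does not, then $H\le1$ and $Y_L$ is defined for all times.

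We say that $y$ has *at least $N$ peaks* if there are times $0\le t_0<\dots<t_{2N}$ with $y(t_{2j-2})<y(t_{2j-1})>y(t_{2j})$ for $j=1,\dots,N$.

**Theorem 2.** *For all $\gamma,\kappa>0$, $\ell,\sigma\ge0$, and every kernel $\mu$, the following are equivalent.*

*(a) The threshold behavior holds for every $f\in\mathcal F(\sigma,\kappa)$ and every admissible initial condition.*

*(b) The number of peaks of $y$ is bounded uniformly over $f\in\mathcal F(\sigma,\kappa)$ and admissible initial conditions.*

*(c) No step response undershoots.*

*These conditions imply that*
$$\gamma\big(\sigma+\kappa M(\lambda)\big)\le\lambda(\alpha-\ell\lambda)\quad\text{for some }\lambda>0.\tag{11}$$
*They are equivalent to (11) if $\sigma+\kappa\ge1$, and also if $\ell=0$ and $\mu=\delta_\tau$.*

The proof rests on three auxiliary results. The first turns one undershoot into many peaks.

**Proposition 2.** *Suppose that some $Y_L$ undershoots. For every $N$ there are $f\in\mathcal F(\sigma,\kappa)$ and an admissible initial condition, with $z(0)=0$ and $p(0)$ as small as desired, such that $y$ has at least $N$ peaks.*

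*Proof.* Let $\psi(u)=(1+u^2)/2$ for $0\le u\le1$ and $\psi(u)=u$ for $u\ge1$. This function is $\mathcal C^1$ and satisfies $0\le u\psi'\le\psi$. Put $h(u,v)=\psi(u)^{-\sigma}\psi(v)^{-\kappa}$. For a bounded positive input $b(t)$, consider
$$\dot P=\gamma Y\big(b\,h(Y,\mu*Y)-1\big),\qquad\ell\dot Y=P-\alpha Y,\tag{12}$$
with $P(0)=\alpha$ and $Y(t)=\max\{0,1+t\}$ for $t\le0$. As $h$ is bounded and Lipschitz, the solution is global, and it is positive for $t\ge0$.

*Step 1: eventually constant inputs.* Suppose that $b=E^{\sigma+\kappa}$ for large $t$, with $E>1$. If $Y$ is not eventually monotone, it has arbitrarily many peaks. Otherwise, $Y$ and $\mu*Y$ have a common limit $Y_\infty\in[0,\infty]$.

If $Y_\infty>E$, then $\dot P$ is eventually below a negative constant, which is impossible. If $Y_\infty<E$, then eventually $\dot P\ge cY$ with $c>0$. In that case $P$, and hence $Y$, is eventually bounded away from $0$, so both tend to infinity. This is also impossible.

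Thus $Y\to E$ and $\dot P\to0$. Since $\ell\ddot Y+\alpha\dot Y=\dot P$, we get $\dot Y\to0$ and $P\to\alpha E$.

*Step 2: a staircase input.* Choose $\theta>0$ such that $Y_L(\theta)<1$ and $Y_L>1/2$ on $[0,\theta]$. Put $E_j=2L^{N-j}$ for $0\le j\le N$, and start with $b\equiv E_0^{\sigma+\kappa}$. We modify $b$ at most $N$ times, stopping as soon as $Y$ fails to be eventually monotone.

Before the $j$-th modification, Step 1 gives $Y\to E_{j-1}=LE_j$ and $P\to\alpha LE_j$. Lower $b$ to $E_j^{\sigma+\kappa}$ from a time $s$ on. With this input, $E_jY_L$ solves (12) on $[0,\theta]$, because $E_jY_L>1$ there. As $s\to\infty$, the history of $Y$ before $s$, seen from time $s$, converges boundedly and pointwise to the constant $LE_j$. Dominated convergence and Gronwall's inequality then give $Y(s+\cdot)\to E_jY_L$ uniformly on $[0,\theta]$.

For large $s$ we therefore have $Y(s)>E_j>Y(s+\theta)$. Unless we stop, $Y$ later rises again towards $E_j$, and we place the next modification after this rise. Since $Y$ also rises initially from $1$ towards $E_0$, in every case we obtain a nonincreasing step function $b$ for which $Y$ has at least $N$ peaks in some interval $[0,\bar t]$.

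*Step 3: realization as a feedback.* By Gronwall's inequality, the peaks persist under bounded perturbations of $b$ that are small in $L^1$. We may thus assume that $b$ is positive and $\mathcal C^1$, with $\dot b<0$ on $[0,\bar t]$. For $k>0$, put
$$y=kY,\qquad p=kP,\qquad x(t)=1-k\Big(\alpha+\gamma\int_0^tb\,h(Y,\mu*Y)\,Y\Big).$$
For all small $k$, on $[0,\bar t]$ the function $x$ is positive and $b/x$ has negative derivative. As $\dot x<0$, the relation $g(x(t))=\gamma b(t)/x(t)$ defines a positive increasing $\mathcal C^1$ function $g$. Extend it to $[0,1]$ with the same properties.

Then $f=g(x)h(y/k,m/k)$ belongs to $\mathcal F(\sigma,\kappa)$, and $(x,p,y,1-x-p)$ solves (1) on $[0,\bar t]$ with an admissible initial condition. ∎

**Lemma 2.** *If $Y_L$ does not undershoot, then it is nonincreasing and tends to $1$ without reaching it. Moreover, (11) holds.*

*Proof.* Write $Y=Y_L$. Since $H\le1$, equation (10) gives $\dot Y\le0$. If the limit of $Y$ exceeded $1$, the right side of (10) would stay below a negative constant, forcing $Y\to-\infty$. So $Y\to1$.

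Suppose that $Y$ first equals $1$ at a time $t_1$. Then $Y\equiv1$ and $H\equiv1$ on $[t_1,\infty)$, so $(\mu*Y)(t_1)=1$ and $\mu=\delta_0$. But then (10) is a smooth ordinary differential equation, whose equilibrium cannot be reached in finite time.

Condition (11) is trivial if $\ell=0$ and $\mu=\delta_0$, so we exclude this case. Put $\xi=Y-1>0$ and $\Pi=\ell\dot\xi+\alpha\xi$. Expanding $H$, we find
$$-\dot\Pi=(\gamma+o(1))\,(\sigma\xi+\kappa\,\mu*\xi)\quad\text{as }t\to\infty.\tag{13}$$
In particular $\dot\Pi\to0$, and hence $\dot\xi\to0$. Thus $\Pi$ decreases strictly to $0$.

Let $\nu=\delta_0$ if $\ell=0$, and $\nu(ds)=\ell^{-1}e^{-\alpha s/\ell}ds$ otherwise. Variation of constants gives $\xi(t)\ge\int_{[0,t]}\Pi(t-s)\nu(ds)$. With $\eta=\gamma(\sigma\nu+\kappa\,\mu*\nu)$, we get
$$-\dot\Pi(t)\ge(1-o(1))\int_{[0,t]}\Pi(t-s)\,\eta(ds).\tag{14}$$

The measure $\eta$ is not concentrated at $0$. Hence there are $c,\delta>0$ with $-\dot\Pi(t)\ge c\,\Pi(t-2\delta)$ for large $t$. Integrating over $[t,t+\delta]$ gives $\Pi(t)\ge c\delta\,\Pi(t-\delta)$. So $\Pi$ decays at most exponentially, and $\lambda=\liminf_{t\to\infty}(-\dot\Pi/\Pi)$ is finite.

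For every $s\ge0$ we have $\liminf_{t\to\infty}\Pi(t-s)/\Pi(t)\ge e^{\lambda s}$. Dividing (14) by $\Pi(t)$ and using Fatou's lemma, we obtain $\lambda\ge\int e^{\lambda s}\eta(ds)$. It follows that $\lambda>0$ and $\ell\lambda<\alpha$. The integral then equals $\gamma(\sigma+\kappa M(\lambda))/(\alpha-\ell\lambda)$, which gives (11). ∎

We next let $L\to\infty$ to construct a barrier. Put $r=\min\{\gamma,1/\ell\}$, with $r=\gamma$ if $\ell=0$. In terms of $U=-\dot Y/Y$, equation (10) reads
$$\ell\dot U=Q(U)-\gamma H,\qquad Q(u)=(\gamma-u)(1-\ell u).\tag{15}$$

**Lemma 3.** *If no step response undershoots, then $M(r)<\infty$, and (10) has a solution $Y>1$ on all of $\mathbb R$ with the following properties. The function $U$ is nonincreasing with values in $[0,r]$. The function $H$ takes values in $(0,1)$, with $H(-\infty)=0$ and $H(+\infty)=1$.*

*Proof.* Let $U_L$ and $H_L$ correspond to $Y_L$. By Lemma 2, $U_L\ge0$. By (15), $U_L\le r$: for $\ell=0$ this is immediate, and for $\ell>0$ we have $U_L(0)=0$ and $\dot U_L<0$ wherever $U_L=r$.

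For $L>2$, translate time so that $Y_L(0)=2$. The starting time of the step response then tends to $-\infty$ as $L\to\infty$. The functions $\ln Y_L$ and $\ln(\mu*Y_L)$ are nonincreasing and $r$-Lipschitz. Hence the functions $H_L\le1$ are nondecreasing and uniformly Lipschitz. By (15), the $U_L$ are uniformly Lipschitz after their starting times.

By the Arzelà–Ascoli theorem, $(Y_L,U_L,H_L)$ converges locally uniformly to some $(Y,U,H)$ along a sequence $L\to\infty$. The limit satisfies (15) on $\mathbb R$, with
$$Y\ge1,\qquad Y(0)=2,\qquad U=-\dot Y/Y\in[0,r].$$
The function $H$ is nondecreasing, and $0\le H\le Y^{-\kappa}$ because $\mu*Y_L\ge Y_L\ge1$. We still have to identify $H$.

First, $U$ is nonincreasing. This is clear from (15) if $\ell=0$. If $\ell>0$, fix $s>0$ and let $D=U(\cdot+s)-U$. Since $2\ell r\le\alpha$, wherever $D>0$ we have
$$\ell\dot D\le Q(U+D)-Q(U)=D\big(2\ell(U+D)-\alpha\big)-\ell D^2\le-\ell D^2.$$
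A positive value of $D$ would therefore make $D$ unbounded in backward time, which is impossible.

Next, $U(0)>0$. Otherwise $U\equiv0$ and $H\equiv1$ on $[0,\infty)$, whereas $H(0)\le2^{-\kappa}$. Consequently $Y$ grows, and $H$ decays, exponentially as $t\to-\infty$. By (15), $U(-\infty)$ is a zero of $Q$, so it equals $r$. Using (15) and $Q(U)\ge0$, we get
$$r-U(t)=\gamma H(t)\ \text{ if }\ell=0,\qquad r-U(t)\le\frac\gamma\ell\int_{-\infty}^tH\ \text{ if }\ell>0.\tag{16}$$
Thus $r-U$ is integrable at $-\infty$, and $Y(t)\ge ce^{-rt}$ for $t\le0$ with some $c>0$.

If $H$ vanished identically, (16) would give $U\equiv r$, contradicting $Y\ge1$. So $H(t_1)>0$ for some $t_1$, and $(\mu*Y_L)(t_1)$ is bounded along the sequence. By Fatou's lemma $(\mu*Y)(t_1)<\infty$, and therefore $M(r)<\infty$.

Since $Y_L(t)\le2\max\{1,e^{-rt}\}$, dominated convergence now gives $H=Y^{-\sigma}(\mu*Y)^{-\kappa}$. Thus $Y$ solves (10). The first two paragraphs of the proof of Lemma 2 show that $Y$ tends to $1$ without reaching it. The remaining properties of $H$ follow. ∎

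*Proof of Theorem 2.* Clearly (a) implies (b). By Proposition 2, (b) implies (c), and by Lemma 2, (c) implies (11).

To prove that (c) implies (a), let $f\in\mathcal F(\sigma,\kappa)$ and suppose that $T<\infty$ for some solution. Since $R(T)=1$, we have $x>0$ on $[0,T]$. The minimum of $R$ on $[t^*,T]$ therefore lies in $(0,1)$. Take $Y$ from Lemma 3. As $H$ ranges from $0$ to $1$, we can translate $Y$ in time so that $H\le R$ on $[t^*,T]$, with equality at some $t_0$.

We claim that $-\dot y\le Uy$ on $(-\infty,T]$. This is clear before $t^*$. On $[t^*,T]$, by (3), the function $u=-\dot y/y$ satisfies (15) with $R$ in place of $H$. If $\ell=0$, this gives $u\le U$ directly. If $\ell>0$, the same follows from $u(t^*)\le0\le U(t^*)$ and the comparison principle for scalar differential equations.

In particular, $y/Y$ is nondecreasing on $(-\infty,T]$. Fix $t\in[t^*,T]$. As functions of $s$, $U(t-s)$ is nondecreasing and $(y/Y)(t-s)$ is nonincreasing, and both are bounded. By Chebyshev's integral inequality, their covariance is nonpositive under the probability measure proportional to $Y(t-s)\mu(ds)$. Therefore
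$$-\dot m\le\mu*(Uy)\le mV,\qquad V=\frac{\mu*(UY)}{\mu*Y}=-\frac d{dt}\ln(\mu*Y).$$
Combining these bounds with (4) and (9), we find
$$\frac d{dt}\ln R\le\sigma U+\kappa V=\frac d{dt}\ln H\quad\text{on }[t^*,T].$$
Integrating from $t_0$ gives $R(T)\le H(T)<1$, a contradiction. This proves (a).

Finally, suppose that (11) holds. By (9), the left side of (5) is at most
$$\gamma\big[1-R+R\,(\sigma+\kappa M(\lambda))\big].$$
On $\mathcal D$, this is at most $\gamma(\sigma+\kappa M(\lambda))$ if $\sigma+\kappa\ge1$. The same bound holds for all $\sigma$ and $\kappa$ when the term $1-R$ is omitted. In both special cases, Theorem 1 therefore gives (a). ∎

**Remark 2.** Optimizing over $\lambda$ in (11) gives the following necessary and sufficient conditions for (a).

| Setting | Condition |
|---|---|
| $\ell=0$, fixed delay $\tau$ | $\gamma\kappa\tau\,e^{\gamma\sigma\tau}\le1/e$ |
| $\ell=\sigma=0$, $\kappa\ge1$, exponential memory of mean $\tau$ | $\gamma\kappa\tau\le1/4$ |
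| $\ell=\sigma=0$, $\kappa\ge1$, gamma memory of shape $j$ and mean $\tau$ | $\gamma\kappa\tau\le(j/(j+1))^{j+1}$ |
| $\ell>0$, $\mu=\delta_0$ | $\sigma+\kappa\le(1+\ell\gamma)^2/(4\ell\gamma)$ |

The last line also covers $\sigma+\kappa<1$, because its right side is at least $1$ and the classes are nested.

For general kernels, (11) is not sufficient when $\sigma+\kappa<1$. Take $\ell=\sigma=0$ and exponential memory of mean $\tau\ge1/\gamma$. Then (11) holds for small $\kappa$, but $M(\gamma)=\infty$. By Lemma 3 and Proposition 2, the number of peaks is unbounded over $\mathcal F(0,\kappa)$ for every $\kappa>0$.

## IV. SIR model with delayed threshold terms

The feedbacks built in Proposition 2 depend on $x$ in a tailored way. A sharp transition also occurs within a standard family that does not depend on $x$. Let $\ell=0$, $\mu=\delta_\tau$, and
$$f(m)=\bar\beta+\frac{\beta-\bar\beta}{1+(m/k)^\kappa},\qquad0\le\bar\beta<\beta,\quad\kappa\ge1,\quad k>0.\tag{17}$$
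This is a smooth and delayed version of the two-level policy with threshold $k$ studied in [3, Section III]. Put
$$\varphi(v)=\kappa\frac{(\beta-v)(v-\bar\beta)}{\beta-\bar\beta},\qquad\beta_*=\max\Big\{\gamma,\sqrt{\beta\bar\beta}\Big\},\qquad G=\frac{\gamma\varphi(\beta_*)}{\beta_*}.$$

**Theorem 3.** *Let $\ell=0$ and $\mu=\delta_\tau$, let $f$ be as in (17), and assume $2\gamma\le\beta+\bar\beta$.*

*(a) If $G\tau\le1/e$, the threshold behavior holds for every $k$ and every admissible initial condition.*

*(b) If $G\tau>1/e$, then for every $N$ and all sufficiently small $k$, some admissible initial condition with $z(0)=1-\gamma/\beta_*$ gives at least $N$ peaks.*

*Proof.* (a) A direct computation gives $-mf'(m)=\varphi(f)$. Hence
$$-\gamma mR_m\le\min\{1,\gamma/f\}\,\varphi(f)\quad\text{on }\mathcal D.$$
The function $\varphi$ increases up to $(\beta+\bar\beta)/2\ge\gamma$, and $\varphi(v)/v$ is maximal on $[\gamma,\infty)$ at $\beta_*$. Thus $-\gamma mR_m\le G$. For $\lambda=eG$ we have $Ge^{\lambda\tau}\le\lambda$, so the fixed-delay case of Theorem 1 applies.

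(b) The function $F(u)=f(ku)$ does not depend on $k$. As $\bar\beta<\beta_*<\beta$, there is a unique $E>0$ with $F(E)=\beta_*$. Take $y\equiv kE/2$ on $(-\infty,0]$ and $x(0)=\gamma/\beta_*-kE/2$. As $k\to0$, continuous dependence gives $x\to\gamma/\beta_*$ and $y/k\to Y$ on bounded intervals, where
$$\dot Y(t)=\gamma Y(t)\big(F(Y(t-\tau))/\beta_*-1\big),\qquad Y\equiv E/2\text{ on }(-\infty,0].$$
It suffices to show that $Y$ is not eventually monotone.

If it were, it would tend to $E$, as in Step 1 of Proposition 2. Then $\xi=Y-E$ would satisfy $\dot\xi(t)=-c(t)\xi(t-\tau)$ for $t\ge0$, with $c$ continuous, positive, and tending to $G$. By a classical theorem [11, Chapter 2], every solution of such an equation has arbitrarily large zeros if $\liminf_{t\to\infty}\int_{t-\tau}^tc>1/e$.

Being eventually monotone, $\xi$ would then vanish on a half-line. Applying the equation backwards in steps of length $\tau$ would give $\xi(0)=0$, a contradiction. ∎

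**Remark 3.** For $\bar\beta=0$ and $\beta\ge2\gamma$, the critical delay is $1/\big(e\kappa\gamma(1-\gamma/\beta)\big)$, and (b) holds with $z(0)=0$. For $\kappa=1$, $\beta=3\gamma$, and a mean infectious period of seven days, this is about $3.9$ days. The critical delay in Theorem 3 is proportional to $1/\kappa$, so it tends to zero as (17) approaches the discontinuous policy of [3].

## V. Network effects

Consider $n$ subpopulations with rank-one mixing. All of them are exposed to the aggregate $y=\sum_i\omega_iy_i$, where the weights $\omega_i$ are positive and sum to one. Each has its own response $f_i$ and kernel $\mu_i$:
$$
\begin{cases}
\dot x_i=-x_iy\,f_i(x_i,y,m_i)\\
\dot p_i=x_iy\,f_i(x_i,y,m_i)-\gamma y_i\\
\ell\dot y_i=p_i-\alpha y_i\\
\dot z_i=\gamma y_i,
\end{cases}\qquad m_i=\mu_i*y.\tag{18}
$$
Let $M_i(\lambda)=\int e^{\lambda s}\mu_i(ds)$, and put
$$p=\sum_i\omega_ip_i,\qquad R_i=x_if_i/\gamma,\qquad R=\sum_i\omega_iR_i.$$
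These aggregates satisfy (3).

An initial condition is now admissible if at each node the fractions are nonnegative, with $y_i\le p_i$ and $x_i+p_i+z_i=1$, and the aggregates $p$ and $y$ satisfy the requirements of Section II. When $\ell=0$ we take $p_i=y_i$.

**Theorem 4.** *Let $\sigma_i\ge0$ and $\kappa_i>0$, with $\sigma_i+\kappa_i\ge1$ for at least one $i$. Put*
$$\chi_i(\lambda)=\gamma\big(\sigma_i+\kappa_iM_i(\lambda)\big)-\lambda(\alpha-\ell\lambda).$$

*(a) If a single $\lambda>0$ satisfies $\chi_i(\lambda)\le0$ for all $i$, then the aggregates have the threshold behavior for all $f_i\in\mathcal F(\sigma_i,\kappa_i)$ and all admissible initial conditions.*

*(b) Otherwise, for every $N$ there are $f_i\in\mathcal F(\sigma_i,\kappa_i)$ and an admissible initial condition for which $y$ has at least $N$ peaks.*

*Proof.* (a) Each term of (4) becomes a weighted sum over the nodes, with the same sign properties. The first sum is strictly negative when $R=1$. Lemma 1 therefore holds with the same proof. In the proof of Proposition 1, (6) is unchanged and (7) holds for each $m_i$. This gives (8) with
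$$a_1=\gamma\Big(1-R-y\sum_i\omega_i\partial_yR_i\Big),\qquad a_2=-\gamma\sum_i\omega_iM_i(\lambda)\,m_i\,\partial_mR_i.$$
Both are nonnegative when $R\le1$, and by (9),
$$a_1+a_2\le(1-R)\gamma+\sum_i\omega_iR_i\,\gamma\big(\sigma_i+\kappa_iM_i(\lambda)\big).$$
The right side is a convex combination of numbers that are at most $\lambda q$. For the number $\gamma$, this follows from the node with $\sigma_i+\kappa_i\ge1$. Hence $a_1+a_2\le\lambda q$, and the proof ends as before.

(b) The functions $\chi_i:[0,\infty)\to(-\infty,\infty]$ are convex, lower semicontinuous, and finite and positive at $0$. Either $\ell>0$ or some $\mu_i\ne\delta_0$, since otherwise a large $\lambda$ would satisfy the hypothesis of (a). Thus $\sum_i\chi_i$ tends to infinity with $\lambda$ and is bounded below.

It follows that the set of $u\in\mathbb R^n$ satisfying $u\ge\chi(\lambda)$ entrywise for some $\lambda\ge0$ is nonempty, closed, and convex. It does not contain $0$. Strict separation gives a vector $\pi\ge0$ with $\pi\cdot u\ge1$ on this set. Adding a small constant to each $\pi_i$ and normalizing, we obtain a positive probability vector such that
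$$\sum_i\pi_i\chi_i(\lambda)>0\quad\text{for all }\lambda\ge0.\tag{19}$$

Consider (10) with $H=\sum_i\pi_iY^{-\sigma_i}(\mu_i*Y)^{-\kappa_i}$, and suppose that the step response $Y_2$ does not undershoot. As in Lemma 2, it decreases to $1$. It does not reach $1$, since this would force $\mu_i=\delta_0$ for all $i$ and contradict uniqueness. Expansion (13) holds with
$$\sigma=\sum_i\pi_i\sigma_i,\qquad\kappa=\sum_i\pi_i\kappa_i,\qquad\mu=\frac1\kappa\sum_i\pi_i\kappa_i\mu_i.$$
The rest of that proof gives (11) for these data, contradicting (19). So $Y_2$ undershoots.

Now repeat the proof of Proposition 2 with $bh$ replaced by $\sum_ib_ih_i$, where $h_i=\psi(Y)^{-\sigma_i}\psi(\mu_i*Y)^{-\kappa_i}$. At level $E$, use the inputs $b_i=\pi_iE^{\sigma_i+\kappa_i}$. If $Y\to Y_\infty$, the limit of $\sum_ib_ih_i-1$ has the sign of $E-Y_\infty$, so Step 1 applies. The function $E_jY_2$ solves the system at level $E_j$ on $[0,\theta]$, so Step 2 applies.

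In Step 3, smooth each $b_i$, take $y_i(0)=k$ and $p_i(0)=\alpha k$, and put
$$x_i(t)=1-k\Big(\alpha+\frac\gamma{\omega_i}\int_0^tb_ih_iY\Big),\qquad g_i(x_i(t))=\frac{\gamma b_i(t)}{\omega_ix_i(t)}.$$
For small $k$, the rates $f_i=g_i(x_i)\psi(y/k)^{-\sigma_i}\psi(m_i/k)^{-\kappa_i}$ belong to $\mathcal F(\sigma_i,\kappa_i)$. The corresponding solution of (18) has $y=kY$ on $[0,\bar t]$, and so it has at least $N$ peaks. ∎

**Remark 4.** The need for a common $\lambda$ is an effect of the coupling. Let $\gamma=1$ and $\ell=\sigma_1=\sigma_2=0$. Give node 1 the data $\kappa_1=1$, $\mu_1=\delta_{1/e}$, and node 2 the data $\kappa_2=3$, $\mu_2=\delta_0$. By Theorem 2, each class has the threshold behavior in isolation. However, node 1 requires $\lambda=e$ and node 2 requires $\lambda\ge3$. Suitable responses in these two classes therefore produce arbitrarily many peaks when coupled.

For $\ell=0$ and constant $f_i$, part (a) gives back the unimodality of the aggregate proved in [5]. The feedbacks of [6] depend on the individual $y_j$ and are not covered by (18).

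## VI. Conclusion

The single-peak theorem of [3] extends to memory and latency under Assumption A and inequality (5), provided prevalence has not declined before the initial time. For classes of bounded elasticity we have located its exact limit, beyond which the number of peaks is unbounded over the class. This sharpness concerns a class of feedbacks, and an individual feedback may remain single-peaked beyond the limit.

When $\sigma+\kappa<1$, the exact criterion is in general expressed through the step responses of (10), and we have no closed form for it. Finding one, and treating interaction matrices of higher rank, remain open.
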